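\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic,algorithm}
\usepackage{enumitem}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\title{A minimax optimal local coding estimator for H\"older regression with arbitrary design and test distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the minimax risk of H\"older regression, up to a constant factor, for every smoothness $\beta$, every design in $\bbR^d$ and every test distribution. One estimator, whose weights solve a constrained weighted $\ell_1$ problem, is optimal for all test distributions at once, and the risk can be read off from the Lagrange multiplier. For random designs this estimator is optimal without knowing the source distribution if $\beta\le1$ or $\beta>(d-1)/2$, and no estimator has this property if $1<\beta<(d-1)/2$.
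\end{abstract}

\section{The problem}

We observe $y_i=f(x_i)+\sigma\xi_i$, $i=1,\dots,n$, and ask for the order of the minimax risk
\begin{equation}\label{e:risk}
R=\inf_{\hat f}\ \sup_{\norm f\le1}\ \E\int\big(\hat f(x)-f(x)\big)^2\,dQ(x).
\end{equation}
Here the design $x_1,\dots,x_n\in\bbR^d$ and the test distribution $Q$ on $\bbR^d$ are arbitrary, $\sigma>0$, and the $\xi_i$ are independent standard normal variables. The norm is the H\"older norm of order $\beta>0$. Writing $\beta=m+\gamma$ with $m$ an integer and $0<\gamma\le1$, it is
\[
\norm f=\max\Big\{\max_{\abs\nu\le m}\sup_z\abs{\partial^\nu f(z)},\ \max_{\abs\nu=m}\sup_{z\ne z'}\frac{\abs{\partial^\nu f(z)-\partial^\nu f(z')}}{\abs{z-z'}^\gamma}\Big\}.
\]
For vectors, $\abs\cdot$ is the Euclidean norm. All constants, including $c,C>0$ and those hidden in $\asymp$ and $\calO$, depend only on $d$ and $\beta$. For a finite measure $\mu$ on $\bbR^d$, let
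\begin{equation}\label{e:omega}
\norm f_\mu=\max\big\{\norm f,\ \norm f_{L^2(\mu)}\big\},\qquad \omega_\mu(x)=\sup\{f(x):\norm f_\mu\le1\}.
\end{equation}

Two cases are classical. If $\sigma=1$ and both the design and $Q$ are spread evenly over the unit cube, then $R\asymp n^{-2\beta/(2\beta+d)}$ \citep{Stone82}. If $Q$ is a point mass at $x$, then $R\asymp\omega_\mu(x)^2$ with $\mu=\sigma^{-2}\sum_i\delta_{x_i}$ \citep{Donoho94}. The general case is harder, because one function has to be difficult to estimate at many test points simultaneously. The hardest functions for different points live at different scales and overlap, so their sum need not be smooth. We show that this costs only a constant factor.

\begin{thm}\label{t:fixed}
Let $\mu=\sigma^{-2}\sum_i\delta_{x_i}$. For all $d$, $\beta$, $\sigma$, all designs and all $Q$,
\begin{equation}\label{e:main}
R\asymp\int\omega_\mu(x)^2\,dQ(x).
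\end{equation}
The upper bound is attained by the linear estimator in Algorithm~\ref{alg:code}, which does not depend on $Q$.
\end{thm}

The formula also holds for random designs, where the expectation in \eqref{e:risk} includes the design and the infimum is over estimators that may use its law. Whether this law has to be known depends on the smoothness.

\begin{thm}\label{t:random}
Let $\sigma=1$, let $x_i\sim P_i$ be independent of each other and of the noise, and let $\mu=\sum_iP_i$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Formula \eqref{e:main} holds for all $d$, $\beta$, $P_1,\dots,P_n$ and $Q$.
\item If $\beta\le1$ or $\beta>(d-1)/2$, then Algorithm~\ref{alg:code}, which uses neither the $P_i$ nor $Q$, has risk at most $CR$ for every $\norm f\le1$.
\item If $1<\beta<(d-1)/2$, there is a constant $\rho>0$ with the following property. For all large $n$ and every estimator, there are distributions $P_1=\dots=P_n$ and $Q$, and a function with $\norm f\le1$, for which the estimator has risk at least $n^\rho R$.
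\end{enumerate}
\end{thm}

Parts (b) and (c) leave the single value $\beta=(d-1)/2>1$ undecided. We treat $\beta$ and $\sigma$ as known and do not optimize constants.

\begin{rmk}
Problem \eqref{e:risk} is regression under covariate shift. For $\beta\le1$, \citet{KpotufeMartinet21} (in classification) and \citet{Pathak22} found rates that are optimal in the worst case over a class of source--target pairs, and the latter raised the question of optimality for an individual pair. \citet{SchmidtHieber24} obtained design-dependent local rates for univariate Lipschitz functions under a doubling condition. \citet{Gaiffas05} treated higher smoothness at a point, for univariate designs with a regularly varying density. These rates are expressed through the masses of balls around the test points, which cannot determine $R$ once $\beta>1$. For example, let $d=1$, $\beta=2$, $Q=\delta_0$ and $0<t\le1$. Placing all points at $t$ gives $\omega_\mu(0)\ge ct$, while splitting them equally between $\pm t$ gives $\omega_\mu(0)\le t^2+\sigma/\sqrt n$.

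Among results for general linear observation models, \citet{Pathak24} give the risk up to constants when the parameter set is an ellipsoid, which a H\"older ball is not. \citet{JuditskyNemirovski18} cover a larger family of convex sets, with a logarithmic loss and an estimator that depends on the loss function, hence on $Q$. To our knowledge, \eqref{e:main} is the first characterization for H\"older balls that holds up to constants for every design and test distribution.
\end{rmk}

\begin{rmk}
Our estimator is a form of local coordinate coding \citep{Yu09}, in which a query is represented by weights that sum to one and each weight is penalized according to the distance of its landmark. \citet{Wang15} solves the underlying weighted $\ell_1$ problem by passing to the Lagrange multiplier of the sum constraint, from which the solution follows by thresholding. We start from the same step. In our setting the multiplier gives the estimation error, and the thresholded function is the hardest one to estimate. Optimizing the weights for a single query goes back to \citet{SacksYlvisaker78}, and the duality with \eqref{e:omega} is due to \citet{Donoho94}. Our main contribution is Lemma~\ref{l:family}, which replaces the hardest functions of all queries by one family with bounded overlap.
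\end{rmk}

\section{The solution}

We first define the estimator and identify its multiplier. Let $\Pi_zf$ be the Taylor polynomial of $f$ of degree $m$ at $z$, and let $D=\binom{m+d}{d}$ be the number of its coefficients. Taylor's theorem gives
\begin{equation}\label{e:taylor}
\abs{\partial^\nu(f-\Pi_zf)(z')}\le C\norm f\,\abs{z'-z}^{\beta-\abs\nu},\qquad\abs\nu\le m.
\end{equation}
Fix a query $x_0=x$. A \emph{field} is a tuple $p=(p_0,\dots,p_n)$ of polynomials of degree at most $m$. For $0\le i,j\le n$, $i\ne j$, and $\abs\nu\le m$, consider the following linear functionals $\ell_e$ on fields, with costs $\lambda_e$:
\[
\partial^\nu p_i(x_i)\ \text{ with cost }1,\qquad\qquad \partial^\nu(p_i-p_j)(x_i)\ \text{ with cost }\abs{x_i-x_j}^{\beta-\abs\nu}.
\]
By \eqref{e:taylor}, the field $p_i=\Pi_{x_i}f$ satisfies $\abs{\ell_e(p)}\le C\norm f\lambda_e$ for all $e$. Conversely, Whitney's extension theorem \citep[Chapter VI, Theorem 4]{Stein70} states that if $\abs{\ell_e(p)}\le\lambda_e$ for all $e$, then there is an $f$ with $\norm f\le C$ and $\Pi_{x_i}f=p_i$ for all $i$.

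Our estimate is $\hat f(x)=\sum_{i=1}^nw_iy_i$, where the weights solve\footnote{For each $w$ the problem in $u$ is a feasible linear program, and the objective is coercive in $w$, so the minimum is attained. Any measurable choice of minimizer will do, such as the optimal $w$ of least norm.}
\begin{align}\label{e:code}
\min_{w,u}&\quad\sigma\abs w+\sum_e\lambda_e\abs{u_e},\\
\text{s.t.}&\quad\sum_{i=1}^nw_i\,p_i(x_i)+\sum_eu_e\,\ell_e(p)=p_0(x)\quad\text{for all fields }p.\nonumber
\end{align}
This is a second-order cone program with $\calO(n^2)$ variables and $(n+1)D$ linear equations. The multiplier of these equations is itself a field, and the Lagrangian is
\[
\calL(w,u,p)=p_0(x)+\Big(\sigma\abs w-\sum_{i=1}^nw_ip_i(x_i)\Big)+\sum_e\big(\lambda_e\abs{u_e}-u_e\ell_e(p)\big).
\]
The objective is finite and convex and the constraints are affine, so strong duality holds. Minimizing $\calL$ over $w$ and $u$ shows that the value of \eqref{e:code} is
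\begin{equation}\label{e:dual}
\alpha(x)=\max\Big\{p_0(x):\ \sum_{i=1}^np_i(x_i)^2\le\sigma^2,\ \ \abs{\ell_e(p)}\le\lambda_e\text{ for all }e\Big\}.
\end{equation}
The theorems of Taylor and Whitney now give $\alpha(x)\asymp\omega_\mu(x)$ for $\mu=\sigma^{-2}\sum_i\delta_{x_i}$. If $\norm f\le1$, applying the constraint in \eqref{e:code} to the Taylor field of $f$ bounds the bias of $\hat f(x)$ by $C\sum_e\lambda_e\abs{u_e}$. The variance is $\sigma^2\abs w^2$. Hence
\begin{equation}\label{e:upper}
\E\big(\hat f(x)-f(x)\big)^2\le C\alpha(x)^2\le C\omega_\mu(x)^2,
\end{equation}
and integrating over $Q$ proves the upper bound in Theorem~\ref{t:fixed}.

For $\beta\le1$ everything is explicit. Put $\lambda_i=\abs{x_i-x}^\beta$, and define $\alpha$ and $w$ by
\begin{equation}\label{e:soft}
\sum_{i=1}^n(\alpha-\lambda_i)_+^2=\sigma^2,\qquad w_i=\frac{(\alpha-\lambda_i)_+}{\sum_{j=1}^n(\alpha-\lambda_j)_+}.
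\end{equation}
Since $\sum_iw_i=1$, these weights are feasible using only the pairs $(i,0)$, at cost $\sigma\abs w+\sum_i\lambda_iw_i=\alpha$. If $\alpha\le1$, the values of the function $(\alpha-\abs{\,\cdot-x}^\beta)_+$ form a feasible field in \eqref{e:dual}, so $w$ is optimal and $\alpha(x)=\alpha$. If $\alpha>1$, the function $(1-\abs{\,\cdot-x}^\beta)_+$ shows that $w=0$ is optimal and $\alpha(x)=1$. The weights \eqref{e:soft} are the output of the projection operator of \citet{Wang15} at the origin, with rescaled penalties. They are also the $k^*$-nearest neighbor weights of \citet{AnavaLevy16}.

For $\beta\le1$ the hardest function is thus a bump whose height determines its width. For $\beta>1$ it may be small at $x$ only because it nearly vanishes along a surface carrying the design, and its support can be much wider. We need a way to select a few of these functions that serve all queries.

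\paragraph{One family for all queries.}
A \emph{cube} will mean a half-open dyadic cube $I\subset\bbR^d$ of side $r_I\le1$. We write $z_I$ for its center and $3I$ for the union of $I$ and its $3^d-1$ neighbors. Define the rescaled Taylor coefficients
\[
T_If=\big(r_I^{\abs\nu-\beta}\,\partial^\nu f(z_I)\big)_{\abs\nu\le m}\in\bbR^D.
\]
There is a constant $C_0\ge1$ such that
\begin{subequations}
\begin{align}
\abs{T_If}&\le C_0\big((r_J/r_I)^\gamma\abs{T_Jf}+\norm f\big)&&\text{if }r_J\le r_I,\ \abs{z_J-z_I}_\infty\le4r_I,\label{e:up}\\
\abs{T_Jf}&\le C_0\big(\abs{T_If}+\norm f\big)&&\text{if }J\subset I,\ r_J=r_I/2,\label{e:down}\\
\abs{\partial^\nu f(z)}&\le C_0\,r_I^{\beta-\abs\nu}\big(\abs{T_If}+\norm f\big)&&\text{if }z\in3I,\ \abs\nu\le m.\label{e:size}
\end{align}
\end{subequations}
For \eqref{e:up}, expand around $z_J$ using \eqref{e:taylor}. A coordinate of $T_Jf$ of order $k\le m$ then enters with a factor at most $C(r_J/r_I)^{\beta-k}\le C(r_J/r_I)^\gamma$. For the other two bounds, expand around $z_I$.

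Set $A=2C_0\sqrt D$ and $B=C_0(A+1)$, fix a power of two $M\ge2$ with $M^\gamma\ge A$, and let
\[
\calG_I=\{f:\ \norm f\le1,\ \abs{T_If}=A\}.
\]
By translating and dilating one smooth function, choose cutoffs $0\le\chi_I\le1$ that equal $1$ on $I$ and have compact support in the interior of $3I$. The Leibniz rule and \eqref{e:size} give
\begin{equation}\label{e:cut}
\norm{\chi_If}\le C\qquad\text{for all }f\in\calG_I.
\end{equation}

\begin{lemma}\label{l:family}
For every finite measure $\mu$ there is a countable family of pairs $(I_a,f_a)$, with $f_a\in\calG_{I_a}$ and $\norm{f_a}_\mu\le1$, such that for every $x\in\bbR^d$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $x\in3I_a$ for at most $C$ indices $a$;
\item $\omega_\mu(x)\le C\max\{\abs{f_a(x)}:x\in I_a\}$, where an empty maximum is $0$.
\end{enumerate}
\end{lemma}

We scan the scales from coarse to fine and stop whenever a new direction of $\bbR^D$ becomes available, which happens at most $D$ times at any location. Stopping-time arguments that count independent Taylor polynomials come from the work of \citet{Fefferman05} on Whitney's extension problem.

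\begin{proof}
\emph{Construction.} For a tuple $\Phi=(f_1,\dots,f_k)$ and $v\in\bbR^k$, write $\Phi v=\sum_lv_lf_l$. Call $(I,\Phi)$ \emph{admissible} if $\norm{f_l}_\mu\le1$ for all $l$ and $\abs{T_I\Phi v}\ge A\abs v$ for all $v$. This forces $k\le D$, and therefore $\norm{\Phi v}_\mu\le\sqrt D\abs v$. By \eqref{e:up} and the choice of $A$, an admissible pair satisfies
\begin{equation}\label{e:grow}
\abs{T_J\Phi v}\ge\sqrt D\,(r_I/r_J)^\gamma\abs v\qquad\text{if }r_J\le r_I,\ \abs{z_J-z_I}_\infty\le4r_I.
\end{equation}
Call a cube $J\subset I$ \emph{rich} for $(I,\Phi)$ if $r_J\le r_I/M$ and there is an $f$ with
\begin{equation}\label{e:rich}
\norm f_\mu\le1,\qquad\abs{T_Jf}=A,\qquad T_Jf\perp T_Jf_1,\dots,T_Jf_k.
\end{equation}
In this case \eqref{e:grow} gives $\abs{T_J\Phi v}\ge A\abs v$, so $(J,(\Phi,f))$ is admissible by orthogonality.

We build a forest of admissible pairs. Its roots are the unit cubes, each with the empty tuple. A node $(I,\Phi)$ has one child $(J,(\Phi,f))$ for each maximal rich cube $J$, where $f$ is any function satisfying \eqref{e:rich}. The cubes of siblings are disjoint, and the forest has depth at most $D$. Our family consists of the pairs $(J,f)$ introduced at the non-root nodes.

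\emph{Proof of (i).} Let $J$ and $J'$ be the cubes of two children of $(I,\Phi)$, with $3J\cap3J'\ne\emptyset$. Suppose that $r_{J'}\le r_J/(2M)$, and let $K\supset J'$ be the cube of side $2r_{J'}$. Then $K\subset I$, $r_K\le r_J/M$ and $\abs{z_K-z_J}_\infty\le4r_J$. Let $\Phi'=(\Phi,f)$ be the tuple attached to $J$. Solving $k$ homogeneous equations, we find $v\in\bbR^{k+1}$ with $\abs v=D^{-1/2}$ and $T_K\Phi'v\perp T_Kf_1,\dots,T_Kf_k$. We have $\norm{\Phi'v}_\mu\le1$, and \eqref{e:grow} applied to $(J,\Phi')$ gives $\abs{T_K\Phi'v}\ge M^\gamma\ge A$. A multiple of $\Phi'v$ therefore shows that $K$ is rich for $(I,\Phi)$, contradicting the maximality of $J'$.

So the sides of siblings whose triples contain $x$ differ by a factor at most $M$, and there are at most $N_0=3^d(1+\log_2M)$ such siblings. Since $J\subset I$ implies $3J\subset3I$, at most $3^dN_0^k$ nodes of depth $k$ have $x$ in their triple. Summing over $k\le D$ proves (i).

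\emph{Proof of (ii).} Fix $f$ with $\norm f_\mu\le1$. Let $J_j$ be the cube of side $2^{-j}$ containing $x$, let $(K_j,\Phi_j)$ be the deepest node with $K_j\supset J_j$, and put $q_j=(r_{J_j}/r_{K_j})^\gamma$. The nodes whose cubes contain $x$ form a chain with at most $D+1$ members. While the node stays the same, $q_j$ decreases geometrically from $1$. Thus
\begin{equation}\label{e:q}
\sum_{j\ge0}q_j\le\frac{D+1}{1-2^{-\gamma}}.
\end{equation}
Set $h_0=f$ and $h_j=h_{j-1}-\Phi_jv_j$ for $j\ge1$, where $T_{J_j}\Phi_jv_j$ is the orthogonal projection of $T_{J_j}h_{j-1}$ onto the range of $v\mapsto T_{J_j}\Phi_jv$. Let
\[
V_j=\max\big\{\norm{h_j}_\mu,\ \abs{T_{J_j}h_j}/A\big\},
\]
so that $V_0\le1$. By \eqref{e:down}, $\abs{T_{J_j}h_{j-1}}\le BV_{j-1}$. Both orthogonal components obey this bound, so \eqref{e:grow} gives
\begin{equation}\label{e:step}
\sqrt D\abs{v_j}\le Bq_jV_{j-1},\qquad\norm{h_j}_\mu\le(1+Bq_j)V_{j-1},\qquad\abs{T_{J_j}h_j}\le BV_{j-1}.
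\end{equation}
The cube $J_j$ is not rich for $(K_j,\Phi_j)$, since otherwise it would lie in the cube of a child. If $q_j\le M^{-\gamma}$, this implies $\abs{T_{J_j}h_j}\le A\norm{h_j}_\mu$, because otherwise a multiple of $h_j$ would satisfy \eqref{e:rich}. In that case $V_j\le(1+Bq_j)V_{j-1}$. If $q_j>M^{-\gamma}$, then \eqref{e:step} gives $V_j\le(1+B)V_{j-1}$. In both cases
\[
V_j\le(1+BM^\gamma q_j)V_{j-1}.
\]
By \eqref{e:q} and \eqref{e:step} we conclude that $\sup_jV_j\le C$ and $\sum_j\abs{v_j}\le C$. Now \eqref{e:size} gives $\abs{h_j(x)}\le C2^{-j\beta}\to0$, so $f(x)=\sum_{j\ge1}(\Phi_jv_j)(x)$. Every member of $\Phi_j$ is some $f_a$ with $x\in I_a$. Hence $\abs{f(x)}\le C\max\{\abs{f_a(x)}:x\in I_a\}$.
\end{proof}

\paragraph{The lower bound.}
We apply Assouad's method \citep[Chapter 2]{Tsybakov09} to this family. For both fixed and random designs, with $\mu$ as in the respective theorem, the Kullback--Leibler divergence between the laws of the data under $f$ and $f'$ is $\frac12\norm{f-f'}_{L^2(\mu)}^2$. Take a finite set $F$ of indices, put $g_a=\chi_{I_a}f_a$, and let
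\[
f_\theta=c_0\sum_{a\in F}\theta_ag_a,\qquad\theta\in\{-1,1\}^F.
\]
Each expression in the definition of $\norm\cdot$ involves at most two points, and by Lemma~\ref{l:family}(i) these meet the supports of at most $C$ of the $g_a$. So by \eqref{e:cut} we have $\norm{f_\theta}\le1$ for a suitable constant $c_0\le1/2$.

Fix $x$ and $a\in F$. Flipping $\theta_a$ changes $f_\theta(x)$ by $2c_0\abs{g_a(x)}$. The divergence between the two laws is at most $2c_0^2\le1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Averaged over the two laws, any estimator thus errs by at least $c_0\abs{g_a(x)}$ with probability at least $1/4$. We average over uniform $\theta$, choose the best $a$ for each $x$, and integrate to obtain
\[
R\ge\frac{c_0^2}4\int\max_{a\in F}g_a(x)^2\,dQ(x).
\]
Let $F$ increase to the whole family. Since $g_a=f_a$ on $I_a$, monotone convergence and Lemma~\ref{l:family}(ii) give $R\ge c\int\omega_\mu^2\,dQ$. This completes the proof of Theorem~\ref{t:fixed} and gives the lower bound in Theorem~\ref{t:random}(a).

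\paragraph{Random design with a known source.}
Let $\sigma=1$ and $\mu=\sum_iP_i$. Embed the H\"older space diagonally in its product with $L^2(\mu)$, equipped with the maximum of the two norms. Evaluation at $x$ has norm $\omega_\mu(x)$ on the diagonal. By the Hahn--Banach theorem, there are a functional $\Lambda$ on the H\"older space and a function $w\in L^2(\mu)$ with
\[
f(x)=\Lambda(f)+\int wf\,d\mu\quad\text{for all }f,\qquad\norm\Lambda+\norm w_{L^2(\mu)}=\omega_\mu(x).
\]
For $\norm f\le1$, the estimate $\sum_iw(x_i)y_i$ has bias at most $\norm\Lambda$ and variance at most $2\norm w_{L^2(\mu)}^2$. Integrating over $Q$ proves Theorem~\ref{t:random}(a).\footnote{For measurability in $x$, take the first $w$ in a countable dense subset of $L^2(\mu)$ whose norm and worst-case bias sum to less than $2\omega_\mu(x)$. The bias and $\omega_\mu>0$ are continuous in $x$.}

\paragraph{Random design with an unknown source.}
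Let $\hat\mu=\sum_i\delta_{x_i}$. By \eqref{e:upper}, applied conditionally on the design, Theorem~\ref{t:random}(b) follows from
\begin{equation}\label{e:emp}
\E\,\omega_{\hat\mu}(x)^2\le C\,\omega_\mu(x)^2\qquad\text{for all }x.
\end{equation}
Put $\kappa=0$ if $\beta\le1$ and $\kappa=d-1$ otherwise. The hypothesis of (b) lets us fix $\eta>0$ with $\kappa+\eta<2\beta$. Lemma~\ref{l:family} reduces \eqref{e:emp} to functions in the classes $\calG_I$. These are nearly polynomial at small scales, so their low level sets behave like hypersurfaces, a phenomenon studied by \citet{Yomdin84}. We use it in the following form.

\begin{lemma}\label{l:sets}
For each cube $I$ and integer $j\ge1$, let $t_j=2^{-j}Br_I^\beta$. There is a family $\calS_j$ of Borel sets with $\log\abs{\calS_j}\le Cj\,2^{j(\kappa+\eta)/\beta}$ such that for every $f\in\calG_I$, some $S\in\calS_j$ satisfies
\[
\{z\in3I:\abs{f(z)}>2t_j\}\subset S\subset\{z\in3I:\abs{f(z)}>t_j\}.
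\]
\end{lemma}

\begin{proof}
For $0<s\le\sqrt d$, the points of the unit cube within distance $s$ of the zero set of a nonzero polynomial of degree at most $m$ have volume at most $Cs$ \citep{Wongkew93}. When $m=0$ the zero set is empty. So if the unit cube is divided into $k^d$ equal closed cubes, the zero set meets at most $C_1k^\kappa$ of them. Fix a power of two $k\ge2$ with $C_1\le k^\eta$. There is then a constant $\tau>0$ such that $\{\abs p\le\tau\}$ meets at most $k^{\kappa+\eta}$ of these cubes whenever $(\partial^\nu p(0))_\nu$ is a unit vector. Otherwise, by compactness, a limit of counterexamples with $\tau\to0$ would have zeros in too many cubes.

Let $r\le r_I$ be the largest dyadic side for which \eqref{e:taylor} guarantees $\abs{f-\Pi_{z_J}f}\le t_j/8$ on all cubes $J$ of side $r$. Then $r_I/r\le C2^{j/\beta}$. Given $f\in\calG_I$, call a cube $J\subset3I$ with $r\le r_J\le r_I$ \emph{crossing} if $\abs f=3t_j/2$ somewhere on $J$. We claim that there are at most $C2^{j(\kappa+\eta)/\beta}$ crossing cubes.

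This is trivial for bounded $j$, so assume $2^{-j}B\le1/6$. Each function $g=f\pm3t_j/2$ has $\norm g\le5/4$ and $\abs{T_Ig}\ge A-1/4$. By \eqref{e:up}, $\abs{T_Jg}\ge\frac12(r_I/r_J)^\gamma$. By \eqref{e:taylor}, for $z\in[-\frac12,\frac12]^d$,
\[
\abs{r_J^{-\beta}g(z_J+r_Jz)-p(z)}\le C,\qquad\text{where }(\partial^\nu p(0))_\nu=T_Jg.
\]
Once $r_J/r_I$ is below a constant, the rescaled zeros of $g$ in $J$ therefore lie in $\{\abs p\le\tau\abs{T_Jg}\}$. From that scale on, dividing the side by $k$ multiplies the number of cubes containing a zero by at most $k^{\kappa+\eta}$. So there are at most $C(r_I/r')^{\kappa+\eta}$ crossing cubes of each side $r'$, and summing over $r'\ge r$ proves the claim.

To construct $S$, start from the $3^d$ cubes of side $r_I$ in $3I$ and repeatedly subdivide the crossing cubes, down to side $r$. On a non-crossing leaf, $\abs f-3t_j/2$ has constant sign, and we include the leaf in $S$ if this sign is positive. On a crossing leaf $J$, round the coefficients $r_I^{\abs\nu}\partial^\nu f(z_J)$ of $\Pi_{z_J}f$ to multiples of $t_j/(8D)$. The resulting polynomial $\tilde p$ is within $t_j/4$ of $f$ on $J$, and we include $\{z\in J:\abs{\tilde p(z)}>3t_j/2\}$. This $S$ satisfies both inclusions. By \eqref{e:size} the coefficients are at most $2^jt_j$ in absolute value, so each polynomial is described by $\calO(j)$ bits. The subdivision and the signs take $\calO(1)$ bits per initial or crossing cube. This gives the bound on $\log\abs{\calS_j}$.
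\end{proof}

For a fixed set $S$, independence gives $\E e^{-\hat\mu(S)}\le e^{-(1-1/e)\mu(S)}\le e^{-\mu(S)/2}$. By Jensen's inequality,
\[
Z_j=\max_{S\in\calS_j}\big(\mu(S)-2\hat\mu(S)\big)_+\quad\text{satisfies}\quad\E Z_j\le2\log(1+\abs{\calS_j}).
\]
For $f\in\calG_I$ we have $\abs f\le Br_I^\beta$ on $3I$, and hence, on $3I$,
\[
f^2\le16\sum_{j\ge1}t_j^2\,\mathbf 1\{\abs f>2t_j\},\qquad\sum_{j\ge1}t_j^2\,\mathbf 1\{\abs f>t_j\}\le\tfrac43f^2.
\]
Combining these with Lemma~\ref{l:sets} yields, simultaneously for all $f\in\calG_I$,
\begin{equation}\label{e:iso}
\int_{3I}f^2\,d\mu\le43\int_{3I}f^2\,d\hat\mu+W_I,\qquad W_I=16\sum_{j\ge1}t_j^2Z_j.
\end{equation}
Since $\kappa+\eta<2\beta$, we have $\E W_I\le Cr_I^{2\beta}$. Thus $W=\sum_{I\ni x}W_I$ has $\E W\le C$.

Now apply Lemma~\ref{l:family} to $\hat\mu$. It gives a cube $I\ni x$ and $f\in\calG_I$ with $\int f^2d\hat\mu\le1$ and $\omega_{\hat\mu}(x)\le C\abs{f(x)}$. By \eqref{e:cut} and \eqref{e:iso}, $\norm{\chi_If}_\mu^2\le C(1+W)$. As $\chi_I(x)=1$, it follows that $\omega_{\hat\mu}(x)^2\le C(1+W)\,\omega_\mu(x)^2$. Taking expectations proves \eqref{e:emp} and Theorem~\ref{t:random}(b).

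\paragraph{When the source must be known.}
Suppose that $1<\beta<\kappa/2$, where $\kappa=d-1$. We place the source on two nearby parallel sheets and make the slope across them impossible to recover without knowing their local proportions. The mixture argument follows the one used for semiparametric functionals by \citet{Robins09}. Choose $0<\eta<1/4$ with $(\frac12-\eta)(2+\kappa/\beta)>2$, and for large $n$ put
\[
N=\lceil n^{(1/2-\eta)/\beta}\rceil,\qquad\eps=N^{-\beta}\asymp n^{-1/2+\eta},\qquad t=n^{-\eta/\kappa}.
\]
Then $tN\to\infty$ and $\eps\le t$. Write points of $\bbR^d$ as $(v,z)\in\bbR^\kappa\times\bbR$, and let $U=\{1/N,2/N,\dots,1\}^\kappa$. For $\theta\in\{-1,1\}^U$, let $P_\theta$ give mass $1/2$ to the origin and mass $(1\pm\theta_v/2)/(4N^\kappa)$ to $(v,\pm\eps)$ for each $v\in U$. Let $Q$ be the point mass at $x=(0,t)$.

We first bound $R$ for $\mu=nP_\theta$. Let $\norm f_\mu\le1$. Then
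\[
\abs{f(0,0)}\le\sqrt{2/n},\qquad\sum_{v\in U}\big(f(v,\eps)^2+f(v,-\eps)^2\big)\le8N^\kappa/n.
\]
At least $(tN/2)^\kappa$ points of $U$ lie in $[0,t]^\kappa$, so one of them has $\abs{f(v,\pm\eps)}\le C(nt^\kappa)^{-1/2}$. By the mean value theorem, $\abs{\partial_zf}\le C\eps^{-1}(nt^\kappa)^{-1/2}\le Cn^{-\eta/2}$ at some point within distance $Ct$ of the origin. Since $\partial_zf$ is H\"older continuous with exponent $\min\{1,\beta-1\}$, integrating it from the origin to $x$ gives
\[
\abs{f(x)}\le\sqrt{2/n}+Ct\big(n^{-\eta/2}+t^{\min\{1,\beta-1\}}\big)\le Ctn^{-\rho}
\]
for a constant $\rho>0$. By Theorem~\ref{t:random}(a), $R\le Ct^2n^{-2\rho}$ for every $\theta$.

Next fix a smooth compactly supported $\psi$ with $\psi(z)=z$ on $[-1,1]$, and a smooth $\varphi$ supported in the ball of radius $1/3$ of $\bbR^\kappa$ with $\varphi(0)=1$. Define
\[
F_\theta(v,z)=c_1\Big(\psi(z)-2\eps\sum_{v'\in U}\theta_{v'}\,\varphi\big(N(v-v')\big)\Big).
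\]
The bumps have disjoint supports and $\eps=N^{-\beta}$, so $\norm{F_\theta}\le1$ for a suitable constant $c_1\le1/3$. Also $F_\theta(0,0)=0$, $F_\theta(x)=c_1t$, and $F_\theta(v,\pm\eps)=c_1\eps(\pm1-2\theta_v)\in[-\eps,\eps]$ for $v\in U$.

Draw $\theta$ uniformly and the design from $P_\theta$. Let $H_1$ be the law of the data with $f=F_\theta$, and $H_0$ their law with $f=0$. Condition on the $v$-coordinates of all samples, which are independent of $\theta$ and have the same law in both cases. Groups of samples with different $v$ are then independent, and they contribute to $\mathrm{KL}(H_1\Vert H_0)$ as follows.
\begin{itemize}[itemsep=0pt]
\item Samples at the origin contribute nothing.
\item A group of $k\ge2$ samples at $v\in U$ contributes at most $k\eps^2/2$, as we see by revealing $\theta_v$. The expected number of samples in such groups is at most $n^2N^{-\kappa}$.
\item For a single sample at $(v,\pm\eps)$, the sign has the same law under $H_0$ and $H_1$, and given the sign, $\theta_v$ has mean $\pm1/2$. So $Y=F_\theta(v,\pm\eps)$ has conditional mean zero. The $\chi^2$ divergence of $Y+\xi$ from $\xi$ is $\E e^{YY'}-1\le\eps^4$, where $Y'$ is an independent copy of $Y$. This bounds the contribution.
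\end{itemize}
Therefore $\mathrm{KL}(H_1\Vert H_0)\le n^2\eps^{2+\kappa/\beta}+n\eps^4$, which tends to zero by the choice of $\eta$. Since $f(x)=0$ under $H_0$ and $f(x)=c_1t$ under $H_1$, every estimator has risk at least $ct^2$ for some $P_\theta$ and some $f\in\{0,F_\theta\}$. For large $n$ this exceeds $n^\rho R$, which proves Theorem~\ref{t:random}(c).

\medskip
Algorithm~\ref{alg:code} summarizes the estimator. For $\beta\le1$ it solves \eqref{e:soft} in $\calO(n\log n)$ operations per query by scanning the sorted thresholds, as in \citet{Wang15} and \citet{AnavaLevy16}. For every $\beta$ it also returns the multiplier $\alpha(x)$, which does not depend on the labels. By Theorem~\ref{t:fixed}, the average of $\alpha(x)^2$ over $Q$ is the minimax risk of the given design, up to a constant factor.

\begin{algorithm}[ht]
\caption{The local coding estimator for \eqref{e:risk}.}
\label{alg:code}\small
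\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}
\REQUIRE Samples $(x_i,y_i)$, $i=1,\dots,n$, smoothness $\beta$, noise level $\sigma$, query $x$.
\IF{$\beta\le1$}
\STATE Set $\lambda_i\leftarrow\abs{x_i-x}^\beta$ and reorder the samples so that $\lambda_1\le\dots\le\lambda_n$.
\STATE $\lambda_{n+1}\leftarrow\infty$,\ \ $k\leftarrow0$,\ \ $s_1\leftarrow0$,\ \ $s_2\leftarrow0$
\REPEAT
\STATE $k\leftarrow k+1$,\ \ $s_1\leftarrow s_1+\lambda_k$,\ \ $s_2\leftarrow s_2+\lambda_k^2$
\STATE $\alpha\leftarrow\big(s_1+\sqrt{s_1^2-k(s_2-\sigma^2)}\,\big)/k$ \hfill\textsf{\% Root of \eqref{e:soft} if exactly $k$ weights are positive.}
\UNTIL{$\alpha\le\lambda_{k+1}$}
\STATE If $\alpha\le1$, compute $w$ from \eqref{e:soft}. Otherwise set $\alpha\leftarrow1$ and $w\leftarrow0$.
\ELSE
\STATE Solve the cone program \eqref{e:code}. Let $w$ be its weights and $\alpha$ its value.
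\ENDIF
\ENSURE The estimate $\hat f(x)=\sum_iw_iy_i$ and its error scale $\alpha(x)=\alpha$.
\end{algorithmic}
\end{algorithm}

\end{document}
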